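\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uone}{\hat{\mathbf{1}}}
\newcommand{\avg}{\frac1n\sum_{i}}

\title{A Direct Proof That Spurious Features\\ Are Learned Early in Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent picks up spurious features within its first iterations. \citet{yang2024} quantified this for two-layer networks: the output on an isolated feature grows linearly in time, at a rate set by the correlation of the feature with the label. Their proof passes through a linear surrogate of the network and \emph{assumes} that the surrogate is accurate on isolated features. We give a short direct proof that uses neither the surrogate nor the assumption. One induction shows that the parameters move along a straight line, and one Gaussian expectation gives the slope. For ReLU and leaky ReLU we obtain the published formula, with the same sample size, width and time window. For smooth activations we obtain its correct unconditional form, and the same induction recovers the conditional result in a few lines. Activations with nonzero Gaussian mean require a stable step size and nearly balanced classes. These two conditions are absent from the published statement, and we show that its conclusion can fail without either one.
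\end{abstract}

\section{INTRODUCTION}

A \emph{spurious feature} is correlated with the label in the training set but does not determine it. Several robust training methods rely on such features being learned quickly, since a briefly trained model then reveals which examples contain them \citep{liu2021,yang2024}. The main theorem of \citet[Theorem 4.1]{yang2024} supports this practice. It gives the output of a two-layer network on each core and spurious feature throughout the first phase of training.

The existing proof has three parts. (1) A theorem of \citet{hu2020} couples the network to a linear model on the training inputs. (2) An assumption extends the coupling to isolated features. This is a substantial step, because a typical feature has constant norm while a training input has norm about $\sqrt d$. (3) The linear dynamics are solved by diagonalization. Only the last part is carried out in that paper, and the nonlinear network is dealt with entirely by the first two.

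In this work, we replace all three parts by one observation: \emph{during the first phase, the parameters follow their initial gradient}. If $g$ is the negative gradient of the loss at initialization, then
\begin{equation}\label{eq:idea}
\theta_t\approx\theta_0+\eta t\,g ,
\end{equation}
so the output on a feature is determined by a single inner product at initialization.

First, we prove \eqref{eq:idea} by a one-paragraph induction. It needs only upper bounds on the Jacobian, so there is no kernel matrix to approximate and no second trajectory to follow. Next, we compute the inner product from the first two Hermite coefficients of the activation. This proves the theorem for the network itself, using only four textbook facts from probability. Finally, we use the same estimates to show where the published statement needs correction. We do not revisit the results of \citet{yang2024} on group separability or on the second phase of training.

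\section{RELATED WORK}

\paragraph{Learning Spurious Features.}
Besides \citet{yang2024}, the dynamics of spurious features have been studied by \citet{qiu2024} for Boolean features, by \citet{labonte2026} for online SGD on XOR data, and by \citet{fazla2026} for expected margins in the kernel regime. These works treat different models. We know of no other proof of the theorem considered here.

\paragraph{Early-time Linearization.}
The closest technical work is \citet{hu2020}. They approximate the $n\times n$ neural tangent kernel \citep{jacot2018} in spectral norm, and then track the network and a linear model together for order $d\log d/\eta$ steps. They note that an activation with nonzero Gaussian mean creates one large eigenvalue. In that case their theorem for a trained second layer asks for $\eta\ll1$ and width $m\gtrsim d^{2+\alpha}$. Their guarantees are averages over the data and do not apply to isolated features. Our argument covers only the shorter window of \citet{yang2024}, but it applies to each feature and needs only $m\gtrsim d^{1+\alpha}$.

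\paragraph{Techniques We Borrow.}
Controlling the Jacobian in a ball, averaging it along a segment, and counting the neurons near a kink are standard in lazy training \citep{du2019,chizat2019,oymak2020}. \citet{fan2020} apply the Gaussian Poincar\'e inequality to random features, and \citet{daniely2016} expand network kernels in Hermite polynomials. \citet{ba2022} show that the first gradient step is governed by the correlation between inputs and labels. Neglecting the network's output in the early residuals is also common; see \citet{labonte2026}. Our contribution is to show that these tools suffice once the large eigenvalue is isolated in the induction.

\section{PROBLEM FORMULATION}\label{sec:problem}

We work in the setting of \citet[Section 3 and Appendix A]{yang2024}. Fix $\alpha\in(0,\frac14)$ and $\nu_1>0$, and let $d^{1+\alpha}\lesssim n,m\le d^{O(1)}$. Implicit constants do not depend on $d,n,m,\eta$ or $t$. High probability means probability $1-o(1)$ as $d\to\infty$.

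\paragraph{Features \& Data.}
Example $i\in[n]$ has a label $y_i=c\in\{\pm1\}$ and an input $x_i=v_c+v_s+\xi_i\in\R^d$. The core features $v_c$ and the spurious features $v_s$ are mutually orthogonal. Their assignment to examples is fixed, and the $\xi_i\sim\mathcal N(0,\Sigma_\xi)$ are independent. With $X$ the matrix whose rows are the inputs, it is assumed that with high probability
\begin{equation}\label{eq:data}
\|x_i\|^2/d=1\pm O\big(\sqrt{\log d/d}\big)\quad\text{for all }i,\qquad \|X\|\lesssim\sqrt n .
\end{equation}
The original proof treats feature norms and noise levels as constants. We need only
\begin{equation}\label{eq:sizes}
\|\Sigma_\xi\|\lesssim1,\qquad \avg\|x_i-\xi_i\|^2\lesssim1,\qquad 1\lesssim\|v\|\lesssim\sqrt d\quad\text{for each feature }v .
\end{equation}
Let $n_c$ count the examples with label $c$, and let $n_{c,s}$ count those that also contain $v_s$. The class imbalance and the label correlations of the features are
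\[
\bar y=\frac{n_1-n_{-1}}n,\qquad \gamma_{v_c}=\frac{c\,n_c}n,\qquad \gamma_{v_s}=\frac{n_{1,s}-n_{-1,s}}n .
\]

\paragraph{Network \& Training.}
The network has parameters $\theta=(W,z)$ and output
\[
f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m z_r\,\phi\big(w_r\cdot x/\sqrt d\big).
\]
The activation is fixed. It is either \emph{smooth}, with $\phi'$ and $\phi''$ bounded, or \emph{piecewise linear}, with $\phi(u)=\max(u,0)+a\min(u,0)$ and the convention $\phi'(0)=1$. For $r\le m/2$, the initial weights $w_r\sim\mathcal N(0,I_d)$ and $z_r\sim\mathrm{Unif}\{\pm1\}$ are independent, and $(w_{r+m/2},z_{r+m/2})=(w_r,-z_r)$. Thus $f(\cdot\,;\theta_0)=0$. Both layers are trained by gradient descent on $\frac1{2n}\sum_i(f(x_i;\theta)-y_i)^2$, with step size $\eta\le d$. We write $f_t=f(\cdot\,;\theta_t)$ and, for $G\sim\mathcal N(0,1)$ and $\ell>0$,
\[
q(\ell)=\E\phi(\ell G),\qquad \zeta(\ell)=\E\phi'(\ell G),\qquad \kappa=q(1),\qquad \zeta=\zeta(1).
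\]

\paragraph{The Published Statement.}
Let $T=\nu_1\sqrt{d^{1-\alpha}/\eta}$. Theorem 4.1 of \citet{yang2024} asserts, for some $\nu_1$, that with high probability all features $v$ and all $0\le t\le T$ satisfy
\begin{equation}\label{eq:published}
f_t(v)=\frac{2\eta t\|v\|^2}{d}\Big(\zeta^2\gamma_v\pm O(d^{-\Omega(\alpha)})\Big).
\end{equation}
We have moved the constant $\zeta^2$ inside the bracket, which changes nothing when $\zeta\ne0$.

Their proof uses a surrogate $f^{\rm lin}_t(x)=\beta_t\cdot\psi(x)$, where $\psi(x)$ consists of $\sqrt{2/d}\,\zeta x$, a bias coordinate and a norm coordinate (see Appendix~\ref{app:cor}). It is trained from zero with the same loss and step size. Their Assumption A.6, which we call the \emph{transfer assumption}, states that
\begin{equation}\label{eq:transfer}
|f_t(v)-f_t^{\rm lin}(v)|\lesssim \eta t\,d^{-1-\Omega(\alpha)}\quad\text{for each feature }v.
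\end{equation}

\section{ANALYZING EARLY FEATURE LEARNING WITHOUT A SURROGATE}

We first determine the output of the network with no transfer assumption. We then deduce the published formula, and show that the differences between the two statements cannot be avoided.

\subsection{The Initial Gradient Determines How Fast Each Feature Is Learned}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
In the setting of Section~\ref{sec:problem}, suppose that $\eta\kappa^2\le2$ and $|\kappa\bar y|\lesssim d^{-1/2-\alpha/4}$. Then with high probability, for every core or spurious feature $v$ and all $0\le t\le T$,
\[
f_t(v)-f_t(0)=\frac{2\eta t\|v\|^2}{d}\Big(\zeta\cdot\zeta\big(\|v\|/\sqrt d\big)\,\gamma_v\pm O(d^{-\alpha/5})\Big).
\]
\end{restatable}

Appendix~\ref{app:main} contains the proof. Note that $f_t(0)=0$ whenever $\phi(0)=0$. The rate is a product of two average slopes of the activation, one at the scale of the training inputs and one at the scale of the feature. Each layer supplies half of it.

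The two side conditions are void when $\kappa=0$. This is the only case that the original argument covers. That argument uses $\|\Psi^\top\Psi\|=O(n/d)$ for the matrix $\Psi$ with rows $\psi(x_i)$, whereas the last column of $\Psi$ has squared norm $(\kappa^2+o(1))n$. When $\kappa\neq0$, as for ReLU, the conditions allow step sizes up to $2/\kappa^2$ and an imbalance $|n_1-n_{-1}|=O(\sqrt n)$.

\subsection{The Published Formula Follows}

Let $\omega_t(v)$ be the part of $f_t^{\rm lin}(v)$ that comes from the bias and norm coordinates. The last step of the original proof discards this term.

\begin{restatable}{corollary}{maincor}\label{cor:published}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold with high probability for all features $v$ and all $0\le t\le T$.
\begin{enumerate}
\item[(i)] If $\phi$ is piecewise linear, then \eqref{eq:published} holds, with no transfer assumption.
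\item[(ii)] For any activation, the transfer assumption implies \eqref{eq:published} with $f_t(v)-\omega_t(v)$ on the left. If $\phi$ is odd, as Tanh and Erf are, then $\kappa=0$ and $\omega_t=0$, so the transfer assumption implies \eqref{eq:published} itself, with no side conditions.
\end{enumerate}
\end{restatable}

Appendix~\ref{app:cor} contains the proof. Part (ii) gives \eqref{eq:published} in every case where the original argument does. Part (i) makes the result unconditional for ReLU and leaky ReLU.

\subsection{The Corrections Cannot Be Dropped}

\begin{restatable}{proposition}{examples}\label{prop:examples}
Take two core and two spurious features of unit norm, $\Sigma_\xi=I_d$, and $n,m\asymp d^{1+\alpha}$. Let $v$ be the core feature of class $1$. With high probability, $f_t(v)$ takes the values in Table~\ref{tab:examples}.
\end{restatable}

\begin{table}[ht]
\centering
\caption{Four instances in which \eqref{eq:published} fails. Imbalances and outputs are given up to factors $1+o(1)$.}\label{tab:examples}
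\smallskip
\begin{tabular}{clccccc}
\toprule
&Activation&$\bar y$&$\eta$&$t$&Output $f_t(v)$&Prediction of \eqref{eq:published}\\
\midrule
1&Tanh&$0$&$1$&$1$&$\zeta/d$&$\zeta^2/d$\\
2&ReLU&$d^{-1/2}$&$1$&$1$&$(\frac14+\kappa^2)/d$&$1/(4d)$\\
3&Softplus&$d^{-1/2-\alpha/8}$&$1$&$1$&$\kappa(\log2)\,d^{-1/2-\alpha/8}$&$1/(4d)$\\
4&ReLU&$d^{-1/2-\alpha/8}$&$d^{1/4}$&$2$&$-\kappa^4d^{-1/2-\alpha/8}$&$d^{-3/4}/2$\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:examples} contains the proof. In row 1 we have $0<\zeta<1$, so the coefficient $\zeta^2$ is incorrect. By Corollary~\ref{cor:published}(ii), the transfer assumption is therefore false for Tanh. Row 2 shows that a balance condition is needed, and that its exponent $\frac12$ is sharp. Rows 3 and 4 meet the balance condition if the theorem is applied with $\alpha/2$ in place of $\alpha$. They show, respectively, that $f_t(0)$ must be subtracted and that $\eta\ll d$ is not a sufficient restriction on the step size.

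\section{CONCLUSION}

We proved the early-time growth law for core and spurious features by showing that gradient descent follows its initial direction. The argument treats both layers and both types of activation together, and it needs no approximation theorem for the network. It removes the transfer assumption for piecewise linear activations, and it identifies the correct rate for smooth ones.

\appendix

\section{STANDARD FACTS}

\begin{description}
\item[Bernstein's inequality] \citep[Sections 2.7 and 2.8]{vershynin2018}.
Let $0<u\le1$. An average of $N$ independent variables with sub-exponential norm at most $K$ is within $uK$ of its mean, except with probability $2e^{-cNu^2}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of its two factors.

\item[Gaussian Poincar\'e inequality] \citep[Theorem 3.20]{blm2013}.
An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

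\item[Matrix Chernoff inequality] \citep[Theorem 1.1]{tropp2012}.
If $Y_r$ are independent positive semidefinite $n\times n$ matrices with $\|Y_r\|\le R$, then $\Pr(\|\sum_rY_r\|\ge u)\le n2^{-u/R}$ for $u\ge6\|\sum_r\E Y_r\|$.

\item[Hermite expansion] \citep[Section 11.2]{odonnell2014}.
Let $G,G'$ be jointly Gaussian standard variables with correlation $\rho$. Let $A,B$ be square integrable, with normalized Hermite coefficients $A_k,B_k$. Then $\E A(G)B(G')=\sum_{k\ge0}\rho^kA_kB_k$, and the terms with $k\ge j$ contribute at most $|\rho|^j\|A\|_{L^2}\|B\|_{L^2}$ in absolute value. Here $A_0=\E A(G)$, and $A_1=\E[GA(G)]=\E A'(G)$ if $A$ is Lipschitz.
\end{description}

\section{PROOFS OF THE RESULTS}

\subsection{Notation}

Put
\[
\eps=d^{-\alpha/4},\qquad \lambda=\sqrt{\log d/d},\qquad \tau=\eta t,\qquad \B=\{\theta:\|\theta-\theta_0\|\le\eps\sqrt d\}.
\]
Parameters and gradients carry the Euclidean norm, and other matrices carry the spectral norm unless marked otherwise. The radius of $\B$ is $O(\eps^3\sqrt m)$.

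We always apply Bernstein's inequality with $u=\eps/\sqrt d$, to the $n$ examples or to the $m/2$ independent neurons. The failure probability is then $2\exp(-\Omega(d^{\alpha/2}))$, which permits a union bound over all inputs and features. When averaging over neurons, we hold fixed a dataset that satisfies \eqref{eq:data}.

Let $\hat y=y/\sqrt n$ and $\uone=\one/\sqrt n$, both unit vectors in $\R^n$. Let $U(\theta)=(f(x_i;\theta))_i/\sqrt n$, with Jacobian $J(\theta)$. Write $J_0=J(\theta_0)$, $g=J_0^\top\hat y$ and $\delta_t=\theta_t-\theta_0$. Since $U(\theta_0)=0$, gradient descent reads
\begin{equation}\label{eq:gd}
\delta_{t+1}=\delta_t+\eta J(\theta_t)^\top(\hat y-\bar J_t\delta_t),\qquad \bar J_t=\int_0^1J(\theta_0+u\delta_t)\,du .
\end{equation}
Integration along a segment from $\theta_0$ is valid for piecewise linear $\phi$ as well. At a nonzero input, each preactivation is affine on the segment and almost surely nonzero at $\theta_0$, so it vanishes at most once.

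Let $e=(0,\one/\sqrt m)$ be the unit vector that raises all second-layer weights equally, so that $f(0;\theta)=\phi(0)\,e\cdot\theta$. For a feature $v$, put
\[
F(\theta)=f(v;\theta)-f(0;\theta),\qquad \ell=\|v\|/\sqrt d,\qquad \ell_i=\|x_i\|/\sqrt d .
\]
Then $d^{-1/2}\lesssim\ell\lesssim1$ and $\ell_i=1+O(\lambda)$. The functions $q(\cdot)$ and $\zeta(\cdot)$ are Lipschitz on $(0,\infty)$, so $q(\ell_i)=\kappa+O(\lambda)$ and $\zeta(\ell_i)=\zeta+O(\lambda)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma is deterministic and contains all of the dynamics. It applies to any iteration of the form \eqref{eq:gd} and any unit vector $e$.

\begin{lemma}[straight-line motion]\label{lem:line}
Suppose that $\eta\le d$, $\eta\kappa^2\le2$, and
\begin{enumerate}
\item[(a)] $\|J(\theta)-J_0\|\lesssim\eps/\sqrt d$ for all $\theta\in\B$;
\item[(b)] $\|J_0-\kappa\uone e^\top\|\lesssim\lambda$;
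\item[(c)] either $\kappa=0$ or $|e\cdot g|\lesssim\eps/\sqrt d$.
\end{enumerate}
Then for all $t\le T$ we have $\theta_t\in\B$, $\|\delta_t\|\lesssim\lambda\tau$, and $\|\delta_t-\tau g\|\lesssim\tau\eps/\sqrt d$.
\end{lemma}

\begin{proof}
For $t\le T$ we have $\tau\lesssim\eps^2\sqrt{\eta d}$. Hence $\tau\lesssim\eps^2d$ and $|\kappa|\tau\lesssim\eps^2\sqrt d$, which give
\begin{equation}\label{eq:window}
\lambda\tau=o(\eps\sqrt d),\qquad (|\kappa|\lambda+\lambda^2)\tau\lesssim\eps^2\log d .
\end{equation}
Let $A=I-\eta\kappa^2ee^\top$. Set $g'=g$ if $\kappa=0$, and $g'=g-(e\cdot g)e$ otherwise. Then $\|A\|\le1$ and $Ag'=g'$. Also $\|g'\|\lesssim\lambda$ by (b), and $\|g-g'\|\lesssim\eps/\sqrt d$ by (c).

We show by induction that $\|\delta_t-\eta tg'\|\le C\eta t\eps/\sqrt d$. This holds at $t=0$; suppose it holds at $t$. For large $d$ we have $C\eps/\sqrt d\le\lambda$, so $\|\delta_t\|\lesssim\lambda\tau$ with a constant independent of $C$. By \eqref{eq:window}, $\theta_t\in\B$. By (a) and (b), both $J(\theta_t)$ and $\bar J_t$ are within $O(\lambda)$ of $\kappa\uone e^\top$, so
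\[
\big\|\big(J(\theta_t)^\top\bar J_t-\kappa^2ee^\top\big)\delta_t\big\|\lesssim(|\kappa|\lambda+\lambda^2)\lambda\tau\lesssim\lambda\eps^2\log d\lesssim\eps/\sqrt d .
\]
By (a), we also have $\|J(\theta_t)^\top\hat y-g'\|\lesssim\eps/\sqrt d$. Thus \eqref{eq:gd} becomes
\[
\delta_{t+1}-\eta(t+1)g'=A(\delta_t-\eta tg')+O(\eta\eps/\sqrt d).
\]
The last implicit constant does not depend on $C$. Taking $C$ equal to it closes the induction.
\end{proof}

\begin{lemma}[gradient bounds]\label{lem:jac}
With high probability, the network satisfies (a) and (b), and for every feature and every $\theta\in\B$,
\begin{equation}\label{eq:probe}
\|\nabla F(\theta_0)\|\lesssim\ell,\qquad \|\nabla F(\theta)-\nabla F(\theta_0)\|\lesssim\eps\ell .
\end{equation}
\end{lemma}

\begin{proof}
The two blocks of $\nabla f(x;\theta)$ are $b(x)x^\top/\sqrt d$ and $h(x)$, where
\[
b(x)_r=z_r\phi'(w_r\cdot x/\sqrt d)/\sqrt m,\qquad h(x)_r=\phi(w_r\cdot x/\sqrt d)/\sqrt m .
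\]
A superscript $0$ denotes a value at initialization, and $\Delta$ denotes the change from $\theta_0$ to $\theta\in\B$. For any vectors $b_i\in\R^m$ and any unit $u\in\R^n$, the inequality $\|MX\|_F\le\|M\|_F\|X\|$ gives
\begin{equation}\label{eq:block}
\frac1{\sqrt{nd}}\Big\|\sum_iu_ib_ix_i^\top\Big\|_F\lesssim\frac{\max_i\|b_i\|}{\sqrt d}.
\end{equation}

\emph{Proof of (a) and \eqref{eq:probe}.}
Let $x$ be a training input or a feature. By Bernstein's inequality, at most $O(\eps^2m)$ neurons have $|w_r^0\cdot x|\le\eps^2\|x\|$. Every other neuron satisfies
\[
|\Delta\phi'(w_r\cdot x/\sqrt d)|\lesssim\|\Delta w_r\|/\eps^2 .
\]
For smooth $\phi$ this follows from the bound on $\phi''$. For piecewise linear $\phi$, the left side is bounded and vanishes unless $\|\Delta w_r\|\ge\eps^2$. Since $\phi'$ is bounded and $|z_r^0|=1$, summing squares gives
\[
\|\Delta b(x)\|\lesssim\eps+\frac{\|\Delta z\|+\|\Delta W\|_F/\eps^2}{\sqrt m}\lesssim\eps .
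\]
By \eqref{eq:block}, the $W$-block of $J$ changes by $O(\eps/\sqrt d)$. The change in the $z$-block has Frobenius norm $O(\|\Delta WX^\top\|_F/\sqrt{nmd})=O(\eps^3/\sqrt d)$. This proves (a).

The second bound in \eqref{eq:probe} follows from $\|\Delta b(v)\|\lesssim\eps$ and $\|\Delta h(v)\|\lesssim\ell\|\Delta W\|_F/\sqrt m\lesssim\eps^3\ell$. For the first, the Lipschitz bound on $\phi$ and Bernstein's inequality give $\|\nabla F(\theta_0)\|^2\lesssim\ell^2+\frac1m\sum_r(w_r^0\cdot v)^2/d\lesssim\ell^2$.

\emph{Proof of (b).}
The $W$-block of $J_0$ has norm $O(1/\sqrt d)$ by \eqref{eq:block}. The $z$-block of $J_0-\kappa\uone e^\top$ has columns $p(w_r^0)/\sqrt m$, where
\[
p(w)=\big(\phi(Xw/\sqrt d)-\kappa\one\big)/\sqrt n .
\]
By \eqref{eq:data}, the map $p$ is $O(1/\sqrt d)$-Lipschitz. Its Gaussian mean has entries $(q(\ell_i)-\kappa)/\sqrt n$, and hence norm $O(\lambda)$. The Poincar\'e inequality, applied to $u\cdot p$ for each unit $u$, therefore gives $\|\E pp^\top\|\lesssim\lambda^2$.

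If $\|w\|\le2\sqrt d$, then $\|p(w)\|\le\|p(0)\|+O(1)=O(1)$. With high probability all the $w_r^0$ satisfy this bound. Apply the matrix Chernoff inequality to
\[
Y_r=\tfrac2m\,p(w_r^0)p(w_r^0)^\top\,\one\{\|w_r^0\|\le2\sqrt d\},\qquad r\le m/2 .
\]
Truncation only decreases the expectation in the semidefinite order. So the squared norm of the block is $O(\lambda^2)$, except with a further probability $n2^{-\Omega(m\lambda^2)}=o(1)$.
\end{proof}

\begin{lemma}[the initial slope]\label{lem:slope}
Let $\bar q=\avg y_iq(\ell_i)$. With high probability, for every feature $v$,
\begin{gather}
\avg y_i\,\frac{v\cdot x_i}d=\ell^2\big(\gamma_v+O(\eps)\big),\label{eq:corr}\\
e\cdot g=\bar q+O(\eps/\sqrt d),\qquad \bar q=\bar y\big(\kappa+O(\lambda)\big)+O(\eps/\sqrt d),\label{eq:mean}\\
\nabla F(\theta_0)\cdot g=\big(q(\ell)-\phi(0)\big)\bar q+2\zeta\,\zeta(\ell)\gamma_v\ell^2+O(\eps\ell^2).\label{eq:slope}
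\end{gather}
\end{lemma}

\begin{proof}
By orthogonality, $\avg y_i\,v\cdot x_i=\gamma_v\|v\|^2+\avg y_i\,v\cdot\xi_i$. Bernstein's inequality bounds the last term by $O(\eps\|v\|)$, which proves \eqref{eq:corr}.

Next, $e\cdot g$ is the average over neurons of $\avg y_i\phi(w_r^0\cdot x_i/\sqrt d)$. This variable has mean $\bar q$ and sub-exponential norm $O(1)$, which proves the first part of \eqref{eq:mean}. For the second part, write
\[
\bar q=\bar y\big(\kappa+O(\lambda)\big)+\avg(y_i-\bar y)q(\ell_i).
\]
With $\tilde x_i=x_i-\xi_i$, comparing squares gives $|\ell_i-\|\xi_i\|/\sqrt d|\lesssim(\|\tilde x_i\|^2+|\tilde x_i\cdot\xi_i|)/d$. This averages to $O(1/d)$, by \eqref{eq:sizes} and Bernstein's inequality. So we may replace $q(\ell_i)$ in the last sum by $q(\|\xi_i\|/\sqrt d)$. The summands are then independent, with sub-exponential norm $O(1)$ and means that add up to zero. Their average is thus $O(\eps/\sqrt d)$.

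For \eqref{eq:slope}, let $w\sim\mathcal N(0,I_d)$, $G=w\cdot v/\|v\|$ and $G_i=w\cdot x_i/\|x_i\|$. The correlation $\rho_i$ of $G$ and $G_i$ satisfies $\ell\ell_i\rho_i=v\cdot x_i/d$, and \eqref{eq:data} gives $\avg\rho_i^2\lesssim1/d$. The quantity $\nabla F(\theta_0)\cdot g$ is the average over neurons of $\avg y_ik_i(w_r^0)$, where
\[
k_i(w)=\ell\ell_i\rho_i\,\phi'(\ell G)\phi'(\ell_iG_i)+\big(\phi(\ell G)-\phi(0)\big)\phi(\ell_iG_i).
\]
Each $k_i$ has sub-exponential norm $O(\ell)$, and hence so does $\avg y_ik_i$. By Bernstein's inequality, passing to the expectation costs $O(\ell\eps/\sqrt d)=O(\eps\ell^2)$. Expand the first product in $k_i$ to Hermite order zero and the second to order one. This gives
\[
\E k_i=\big(q(\ell)-\phi(0)\big)q(\ell_i)+2\zeta(\ell)\zeta(\ell_i)\,\ell\ell_i\rho_i+O(\ell\rho_i^2).
\]
Now multiply by $y_i$ and average. The remainders contribute $O(\ell/d)$, and replacing $\zeta(\ell_i)$ by $\zeta$ costs $O(\lambda\ell/\sqrt d)$. Both errors are $O(\eps\ell^2)$, so \eqref{eq:corr} gives \eqref{eq:slope}.
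\end{proof}

\mainthm*

\begin{proof}
If $\kappa\ne0$, then \eqref{eq:mean} and the balance condition give $|\bar q|+|e\cdot g|\lesssim\eps/\sqrt d$, while $|q(\ell)-\phi(0)|\lesssim\ell$. If $\kappa=0$, then $|\bar q|\lesssim\lambda$ and $|q(\ell)-\phi(0)|\lesssim\ell^2$. The last bound follows from Taylor's theorem for smooth $\phi$, and from $q(\ell)=\kappa\ell=0$ for piecewise linear $\phi$. In both cases (c) holds, and the first term of \eqref{eq:slope} is $O(\eps\ell^2)$.

By Lemma~\ref{lem:jac}, we may therefore apply Lemma~\ref{lem:line}. Integrating $\nabla F$ from $\theta_0$ to $\theta_t$, and using \eqref{eq:probe} and \eqref{eq:slope}, we obtain
\begin{align*}
F(\theta_t)&=\nabla F(\theta_0)\cdot\delta_t+O(\eps\ell\lambda\tau)\\
&=\tau\,\nabla F(\theta_0)\cdot g+O(\eps\ell\lambda\tau)
=2\tau\ell^2\Big(\zeta\,\zeta(\ell)\gamma_v+O\big(\eps\sqrt{\log d}\big)\Big).
\end{align*}
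The last step uses $\lambda\lesssim\ell\sqrt{\log d}$. Since $\eps\sqrt{\log d}\lesssim d^{-\alpha/5}$, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:published}}\label{app:cor}

The surrogate of \citet{hu2020} uses the feature map
\[
\psi(x)=\Big(\sqrt{2/d}\,\zeta x,\ \sqrt{3/(2d)}\,\nu,\ P(\|x\|/\sqrt d)\Big),\qquad P(\ell)=\kappa+\vartheta_1(\ell-1)+\vartheta_2(\ell-1)^2 .
\]
Here $\vartheta_1=\E[G\phi'(G)]$, $\vartheta_2=\E[(\frac12G^3-G)\phi'(G)]$, and $\nu=\vartheta_1\sqrt{\operatorname{Tr}(\Sigma^2)/d}=O(1)$, where $\Sigma$ is the covariance of the data.

\maincor*

\begin{proof}
(i) Here $\phi(0)=0$ and $\zeta(\ell)=(1+a)/2$ for every $\ell>0$. So Theorem~\ref{thm:main} is exactly \eqref{eq:published}.

(ii) Apply Lemma~\ref{lem:line} to the surrogate, with the constant Jacobian $J=\Psi/\sqrt n$ and with $e$ the last coordinate vector. Condition (a) is trivial, and (b) follows from \eqref{eq:data}. Since $q'(1)=\vartheta_1$ and $q''$ is bounded, we have $e\cdot g=\avg y_iP(\ell_i)=\bar q+O(\lambda^2)$. So (c) follows from the estimate of $\bar q$ in \eqref{eq:mean}. Hence
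\[
\beta_t=\tau\,\avg y_i\psi(x_i)+O(\tau\eps/\sqrt d).
\]
Taking the inner product with $(\sqrt{2/d}\,\zeta v,0,0)$ and using \eqref{eq:corr} gives $f_t^{\rm lin}(v)-\omega_t(v)=2\tau\ell^2(\zeta^2\gamma_v+O(\eps))$. Now apply \eqref{eq:transfer}. If $\phi$ is odd, then $\phi'$ is even, so $\kappa=\vartheta_1=\vartheta_2=\nu=0$ and $\omega_t=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\examples*

\begin{proof}
Standard Gaussian norm bounds give \eqref{eq:data}, and \eqref{eq:sizes} is clear. We have $\ell=d^{-1/2}$ and $\gamma_v\to\frac12$. Lemmas~\ref{lem:jac} and~\ref{lem:slope} use neither side condition, so they apply to every row. By (b), $\|g\|\le|\kappa\bar y|+O(\lambda)\lesssim\lambda$. In rows 1--3 we have $\delta_1=g$, so \eqref{eq:probe} and \eqref{eq:slope} give
\[
F(\theta_1)=\big(q(\ell)-\phi(0)\big)\bar q+\big(\zeta\,\zeta(\ell)+o(1)\big)/d .
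\]
In rows 2--4, \eqref{eq:mean} gives $e\cdot g\sim\bar q\sim\kappa\bar y$.

\emph{Row 1.} Here $q=0$, $\phi(0)=0$ and $\zeta(\ell)\to\phi'(0)=1$.

\emph{Row 2.} Here $q(\ell)=\kappa\ell$, $\phi(0)=0$ and $\zeta(\ell)=\zeta=\frac12$.

\emph{Row 3.} Here $F(\theta_1)=O(1/d)$, whereas $f_1(0)=\phi(0)\,e\cdot g\sim\kappa\bar y\log2$.

\emph{Row 4.} Here $\delta_1=\eta g$, so $\theta_1\in\B$. By \eqref{eq:gd}, (a) and (b),
\[
\delta_2=-\eta^2\kappa^2(e\cdot g)e+O(\eta\lambda+\eta^2\lambda^2)=-\kappa^3d^{-\alpha/8}\big(e+o(1)\big),
\]
so $\theta_2\in\B$ as well. Bernstein's inequality gives $\nabla F(\theta_0)\cdot e=\frac1m\sum_r\phi(w_r^0\cdot v/\sqrt d)\sim\kappa\ell$. By \eqref{eq:probe}, $f_2(v)=F(\theta_2)\sim-\kappa^4d^{-1/2-\alpha/8}$.
\end{proof}

\end{document}
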